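# Maximal Stabilizable Classes and the Six-Record Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter asks whether Yao's six-record controller can be improved until no further improvement is possible. An improvement must stabilize every plant stabilized before, and at least one more. The setting is the scalar discrete-time model of Xie and Guo, with deterministic causal feedback and plants that need not be continuous. The answer is no: every controller that does at least as well as the six-record controller can be improved. Among locally bounded plants, unimprovable controllers nevertheless exist. We construct a continuum of maximal stabilizable classes of such plants, each containing the Xie–Guo positive regime. Among arbitrary functions, no maximal class contains that regime. The last two results settle, in these two settings, a question raised by Yao.

A feedback law can be judged by the set of plants that it stabilizes. If a second law stabilizes a strictly larger set, then switching to it costs nothing in terms of stability. A designer would therefore like to keep improving a given law until nothing is left to gain. This letter studies whether that process can end.

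We use the model of Xie and Guo [1],
$$x_{t+1}=f(x_t)+u_t+w_{t+1},\qquad t=0,1,\ldots \tag{1}$$
The plant is an unknown function $f:\mathbb R\to\mathbb R$. A *history* is a nonempty finite sequence of real numbers. A *controller* is any map $K$ from histories to $\mathbb R$, applied as $u_t=K(x_0,\ldots,x_t)$. It stabilizes $f$ if $\sup_t(|x_t|+|u_t|)<\infty$ for every $x_0$ and every bounded disturbance sequence.

Let $S(K)$ be the set of plants that $K$ stabilizes. Let $\mathcal B$ be the set of locally bounded plants, and put $S_{\mathcal B}(K)=S(K)\cap\mathcal B$. A class is *stabilizable* if it lies in some $S(K)$. A stabilizable subset of a set $\mathcal U$ of plants is *maximal in* $\mathcal U$ if no larger subset of $\mathcal U$ is stabilizable.

Xie and Guo determine the critical size of Lipschitz uncertainty. Put $L^\star=3/2+\sqrt2$. Their positive regime $\mathcal X$ consists of the plants that satisfy
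$$|f(x)-f(y)|\le L|x-y|+c,\qquad x,y\in\mathbb R, \tag{2}$$
for some $0\le L<L^\star$ and $c\ge0$. They prove that $\mathcal X$ is stabilizable, and that stabilizability is lost if $L=L^\star$ is admitted. Later work adds parametric uncertainty [4], [5] or passes to vector states [6]. These results concern uncertainty classes of a prescribed shape. They do not say whether plants of another shape can be added.

Yao [2] points out that it is unknown whether such enlargements can end in a maximal class. As a step toward efficient stabilizers for such a class, [2] stabilizes $\mathcal X$ with a controller that keeps six observations. We denote it by $K_6$. This suggests a further question. Can $K_6$ itself be improved to an unimprovable controller, without giving up any plant that it already stabilizes?

**Main Results.** It cannot.

*Theorem 1. Let $K$ be any controller with $S_{\mathcal B}(K_6)\subset S(K)$. Then some controller stabilizes all of $S(K)$ and a locally bounded plant outside $S(K)$. Hence $S_{\mathcal B}(K_6)$ lies in no maximal class, either in $\mathcal B$ or in the set of all functions.*

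The smaller class $\mathcal X$ behaves differently, because its plants share an eventual bound on the transient.

*Theorem 2. Let $0\in\mathcal C\subset\mathcal B$. Suppose that a controller $h$ and a function $\beta$ have the following property. For each $f\in\mathcal C$ and all sufficiently large $r$, depending on $f$, the conditions $|x_0|\le r$ and $\sup_t|w_t|\le r$ imply $\sup_t|x_t|\le\beta(r)$ under $h$. Then $\mathcal C$ lies in a class that is maximal in $\mathcal B$. The regime $\mathcal X$ lies in at least continuum many such classes.*

The restriction to $\mathcal B$ is needed.

*Theorem 3. No class that is maximal in the set of all functions contains every $2$-Lipschitz plant. In particular, none contains $\mathcal X$.*

All three proofs shorten the observed history and charge the resulting mismatch to the disturbance. Removing and regrouping cycles of a play are known devices in game theory [7], [8]. Our erasing rule follows the first-entrance tree of Aldous and Broder [9], [10]. Our stage-by-stage counterexamples resemble the locking arguments of inductive inference [11]. Switching at growing thresholds is standard in adaptive control [12].

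Some terminology will shorten the proofs. A finite or infinite sequence is a $(K,f)$-*path with bound* $W$ if
$$|x_{t+1}-f(x_t)-K(x_0,\ldots,x_t)|\le W$$
at every step. It has *level* $r$ if it has bound $r$ and $|x_0|\le r$. A $(K,f)$-*escape* is an infinite path, with some finite bound, along which $|x_t|+|u_t|$ is unbounded. Thus $f\in S(K)$ exactly when there is no $(K,f)$-escape. For $f\in\mathcal B$, bounded states imply bounded inputs by (1). Juxtaposition of sequences denotes concatenation.

**Linear Bound for the Six-Record Controller.** We recall $K_6$ from [2]. Let $[m_t,M_t]$ be the smallest interval containing $x_0,\ldots,x_t$. For $t\geq1$, put
$$B_t=M_t-m_t,\qquad H_t=\max_{1\le s\le t}(B_s-B_{s-1}),\qquad R_t=\max\{H_t,B_t/6\},$$
with $B_0=0$. The *response* at time $i$ is $z_i=x_{i+1}-u_i$.

The first input is $u_0=0$. At time $t\ge1$, the record $(x_{t-1},z_{t-1})$ enters a cache and overwrites any record at the same location. Records whose two neighbors are at most $2R_t$ apart are then removed one at a time, leftmost first. The input is $(m_t+M_t)/2$ minus the response of the cached record nearest to $x_t$, with ties going to the left.

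We use two properties. First, the cache contains the smallest and largest of $x_0,\ldots,x_{t-1}$, and it contains nothing else when $B_t<2H_t$. Second, under (2) and a disturbance bound $W$, inequality (15) of [2] states that
$$B_{t+1}-B_t\le\max\{0,\;LR_t+c+2W-B_t/2\},\qquad t\ge1. \tag{3}$$
The next lemma makes the stability argument of [1], [2] quantitative.

*Lemma 1. Under (2), every $(K_6,f)$-path of level $r>0$ satisfies $|x_t|+|u_t|\le C_L(r+c+|f(0)|)$, where $C_L$ depends only on $L$.*

*Proof.* Fix $\ell$ with $\max\{1,L\}<\ell<L^\star$. Put $G_t=\max\{R_t,(c+2r)/(\ell-L)\}$. By (3),
$$B_{t+1}\le\max\{B_t,\ \ell G_t+B_t/2\}.$$
Since $B_1\le G_1$, induction gives $B_{t+1}\le2\ell G_t<6G_t$. Hence $G_{t+1}=\max\{G_t,B_{t+1}-B_t\}$.

The ratio $\gamma_t=B_t/G_t$ lies in $[0,6]$. It does not decrease when $G_{t+1}=G_t$. Otherwise $G_{t+1}=B_{t+1}-B_t\le vG_t$, where $v=\ell-\gamma_t/2\in(1,3)$. In that case
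$$\gamma_{t+1}-\gamma_t\ge1+\frac{\gamma_t}{v}-\gamma_t=2v+\frac{2\ell}{v}-2\ell-1\ge4\sqrt\ell-2\ell-1=:\eta .$$
Here $\eta>0$ because $1<\ell<L^\star$. So $G_t$ increases at most $6/\eta$ times, and $B_t\le6\cdot3^{6/\eta}G_1$. Finally, (1) and (2) bound $G_1$, and then the inputs, by multiples of $r+c+|f(0)|$. ∎

Bounded values of a plant can be treated as disturbances of the zero plant. Lemma 1 therefore gives an absolute constant $C$ such that, for any $f$ and any $(K_6,f)$-path of level $A$,
$$|f(x_s)|\le2A\ \text{ for all }s<t\quad\Longrightarrow\quad|x_s|+|u_s|\le CA\ \text{ for all }s\le t. \tag{4}$$

**Missed Jumps.** We next follow $K_6$ after one very large response.

*Lemma 2. There is an absolute constant $C'$ with the following property. Let a $(K_6,f)$-path have level $A>0$, with $|f(x_s)|\le2A$ for $s<t$. Let $F=f(x_t)$ satisfy $|F|\ge C'A$. If $f$ vanishes at $x_{t+1}$ and on $U=\{x:|F|/10\le|x|\le4|F|/5\}$, then $x_s\in U$ for all $s\ge t+2$.*

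*Proof.* Divide positions and responses by $F$, and lengths by $|F|$. The values below hold up to errors $O(A/|F|)$.

By (4), the states up to time $t$ are $0$, while $x_{t+1}$ and $H_{t+1}$ are $1$. As long as the range has length at most $7/4$, only the two extreme records are cached. The record of time $t$ has response $1$. All other records have response $0$, as long as $f$ vanishes at the new states. So each new state is the midpoint, or the midpoint minus $1$ if the record of time $t$ is used.

While the range is $[0,1]$, the new state is $1/2$ or $-1/2$. Suppose that $-1/2$ first occurs at time $s$. Then $x_{s+1}$ is $1/4$ or $-3/4$. At time $s+1$ the record of time $t$ is no longer extreme, so it is deleted. All later states are midpoints, equal to $1/4$ or $1/8$.

After time $t+1$ the range changes at most twice, so the errors do not accumulate. For large $C'$, all the listed states lie in $U$, and $B_s<2H_s$ throughout. This justifies the description by induction. ∎

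**Splitting Scheme.** Any controller can be modified so that an escape gains nothing by visiting both members of a close pair of states.

*Lemma 3. Let $T_1,T_2,\ldots$ be disjoint two-point sets of diameter at most $d$, such that each bounded set meets finitely many of them. For every controller $K$ there is a controller $K^+$ with the following property. For any plant $f$, if a $(K^+,f)$-escape exists, then some $(K,f)$-escape omits a point of every $T_n$.*

*Proof.* Define an operation $N_n$ on histories. It fixes histories that avoid $T_n$. Cut any other history just before each visit to $T_n$, obtaining $PQ_1\cdots Q_m$ with $P$ possibly empty. The operation keeps $P$ and those $Q_i$ that begin at the same point as $Q_m$. Put
$$K^{(n)}=K\circ\cdots\circ N_{n+2}\circ N_{n+1},\qquad K^+=K^{(0)}.$$
Only finitely many factors act on a given history.

Let $X_0$ be a $(K^+,f)$-escape with bound $W$. We construct a $(K^{(n)},f)$-escape $X_n$ from $X_{n-1}$. If $X_{n-1}$ avoids $T_n$, keep it. Otherwise cut it as above. For each point of $T_n$, form the sequence consisting of $P$ and the pieces that begin at that point.

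In either sequence, the prefix ending at a given entry is the image under $N_n$ of the original prefix ending there. So $K^{(n)}$ reproduces the original inputs. A successor changes only from one point of $T_n$ to the other. Every original entry occurs in one of the two sequences, so one of them is an escape. Call it $X_n$.

This escape omits a point of each of $T_1,\ldots,T_n$. It has bound $W+d$, because step $n$ changes only disturbances on arrival in $T_n$.

If some $X_n$ avoids all $T_j$ with $j>n$, then $K^{(n)}=K$ along it, and we are done. Otherwise let $\tau_n$ be the first time that $X_n$ visits such a set, say $T_j$. Later steps leave the entries before $\tau_n$ unchanged, and the entry at $\tau_n$ stays in $T_j$. Thus $(\tau_n)$ is nondecreasing and $\tau_j>\tau_n$, so $\tau_n\to\infty$.

The sequences $X_n$ therefore converge entry by entry. Before time $\tau_n$ we have $K^{(n)}=K$. So the limit is a $(K,f)$-path with bound $W+d$ that omits a point of every pair. It visits infinitely many pairs, and hence is an escape. ∎

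**No Maximal Class above Six Records.** We now prove Theorem 1. Let $S_{\mathcal B}(K_6)\subset S(K)$. We build a sequence of distinct states, starting from $0$, together with a plant $f$. Whenever we append a state $y$ to a history $X$ ending at $x$, we set
$$f(x)=y-K(X).$$
At all points outside the sequence, $f=0$.

The sequence is built in blocks $n=1,2,\ldots$. During block $n$, the current *size* $A$ is the largest of $n$ and the absolute values of all states and inputs so far, including the input at the last state. All values of $f$ assigned so far have modulus at most $2A$. A *jump* appends the state $\Lambda A$ or $-\Lambda A$. Here $\Lambda$ is an absolute constant, sufficiently large in terms of $C$ and $C'$.

Block $n$ uses an integer $k\le n$, initially $k=1$. It starts at the current last state $y_0$ and proceeds as follows.

1. Jump to $y_1<0$, then to $y_2>0$, then to $y_3>0$.
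2. For $i=3,4,5$ in turn, compare the input of $K$ at $y_i$ with
$$v_i=(y_1+y_i)/2-f(y_{i-1}).$$
If they differ by more than $2k$, jump to a point $p>0$ and end the block. Call it a *barrier block*. Otherwise, if $i<5$, jump to $y_{i+1}>0$.
3. If all three comparisons pass, write $a=y_4$ and $q=y_5$. Append $b=a+5k$, and then jump to a point $p>0$. Call the block a *barrier block* if the input of $K$ at $b$ is at most $q/4$, and a *twin block* otherwise.

After a barrier block, increase $k$ by one. After a twin block, keep $k$. The states tend to infinity in modulus. Hence $f\in\mathcal B$, and the sequence is a $(K,f)$-escape with bound $0$.

Consider a $(K_6,f)$-path of level $n$ at the starting point of a jump in block $n$. Suppose that it has so far met no nonzero value of $f$ assigned at or after that jump. By (4), it lands within $(C+2)A$ of the target. The plant vanishes in that neighborhood except at the target, and at $b$ if the target is $a$. It also vanishes on the corresponding set $U$. By Lemma 2, a path that misses these points is bounded.

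*A barrier block stops every $(K_6,f)$-path of level $k$.* By (4), such a path either stays bounded or visits $y_0$ before any later point of the sequence. Up to that visit its states are much smaller than $|y_1|$. To be unbounded, it must next visit $y_1,y_2,y_3$ in succession.

Suppose that it has continued in this way to $y_i$, with $i\in\{3,4,5\}$. Its range is $[y_1,y_i]$, and its nearest record is at $y_{i-1}$. So its input is within $k$ of $v_i$. If comparison $i$ failed, the path misses $p$ and is bounded. If the comparison passed, the path lands within $4k$ of the next point of the sequence. In particular, it cannot pass from $y_3$ to $b$, or from $q$ to $a$.

It remains to treat a path that has passed from $q$ to within $4k$ of $b$. Its cache now holds only the records at $y_1$ and $q$. The nearer one is at $y_1$, and its response $z$ satisfies $k<z<q/20$. The input is $(y_1+q)/2-z$, which exceeds $q/3$.

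If the path is not at $b$, it moves into the interval $(q/4,(y_1+q)/2)$. There $f=0$ and the same input is used, so it stays there forever. If the path is at $b$, its input exceeds that of $K$ by more than $q/12>k$. It misses $p$ and is bounded. This proves the claim.

If there were infinitely many barrier blocks, then $k$ would tend to infinity. The claim would give $f\in S_{\mathcal B}(K_6)\subset S(K)$, which is false. So all blocks from some index on are twin blocks with the same $k$. Their pairs $\{a,b\}$ all have diameter $5k$.

*Let $\tilde f$ be obtained from $f$ by setting one value to zero in each of these pairs. Then $\tilde f\in S_{\mathcal B}(K_6)$.* Every $(K_6,\tilde f)$-path has level $n$ for one of these twin blocks $n$. Consider that block.

If $\tilde f(b)=0$, then (4) keeps the modulus of the state far below $p$ forever. If $\tilde f(a)=0$, then (4) keeps states and inputs below $q/8$ in modulus up to the first visit to $b$, or forever if there is no such visit. The input of $K$ at $b$ exceeds $q/4$, and $q/8>n$. So a path that visits $b$ misses $p$ and is bounded. This proves the second claim.

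Apply Lemma 3 to these pairs. It gives a controller $K^+$ with $S(K)\subset S(K^+)$. If $f\notin S(K^+)$, then some $(K,f)$-escape omits a point of every pair. It is then a $(K,\tilde f)$-escape for one of the plants $\tilde f$ above. This contradicts $\tilde f\in S_{\mathcal B}(K_6)\subset S(K)$. Hence $f\in S(K^+)\setminus S(K)$. ∎

**Erasing Scheme.** The last improvement exploits two visits at bounded distance. To prove Theorem 2, we build a controller that already removes such visits, at all distances.

Let $\mathcal C,h,\beta$ be as in the theorem. We may assume $\beta(r)\ge r$. Put
$$r_0=0,\qquad r_1=16,\qquad r_{i+1}=4\beta(\beta(r_i))\quad(i\ge1).$$
Then $r_i\ge4^{i+1}\ge4(i+1)^2$ for $i\ge1$. *Shell* $i$ is the set $\{x:r_i\le|x|<r_{i+1}\}$. A *run* of a history is a maximal segment lying in one shell. Let $\bar h$ apply $h$ to the last run. Thus $\bar h$ restarts $h$ whenever the shell changes.

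For $j\ge0$, call $x$ and $y$ *$j$-close* if
$$|x|,|y|\ge r_j\quad\text{and}\quad\big|\lfloor x\rfloor-\lfloor y\rfloor\big|\le j.$$
Such points are less than $j+1$ apart. Conversely, points of modulus at least $r_j$ are $j$-close whenever they are at most $j$ apart.

Let $E_j$ fix the empty sequence, and define
$$E_j(x_0,\ldots,x_t)=E_j(x_0,\ldots,x_{s-1})\,x_t. \tag{5}$$
Here $s$ is the first index for which $x_s$ is $j$-close to $x_t$, and $s=t$ if there is none. Our controller is
$$K_*=\bar h\circ E,\qquad E=\cdots\circ E_2\circ E_1\circ E_0. \tag{6}$$
The factor $E_j$ has no effect once $r_j$ exceeds the modulus of every state in the history.

To evaluate $E_0$, it suffices to store, for each visited interval $[m,m+1)$ with $m\in\mathbb Z$, the state that preceded the first visit. So storage is finite along each bounded trajectory, as in Sokolov's scheme [3].

Induction on the length in (5) gives four facts.

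- **(E1)** $E_jX$ is a subsequence of $X$ with the same last entry and no two $j$-close entries. Histories without two $j$-close entries are fixed by $E_j$. Consequently, $K_*=K_*\circ E_j\circ\cdots\circ E_0$.
- **(E2)** Each proper prefix of $E_jX$, including the empty one, equals $E_j(x_0,\ldots,x_{s-1})$ for an index $s$ arising in (5). The next entry is equal or $j$-close to $x_s$.
- **(E3)** If no entry of $X$ is $j$-close to an entry of $Y$, then $E_j(XY)=E_j(X)E_j(Y)$.
- **(E4)** For $r\le r_j$, deleting all entries of modulus less than $r$ commutes with $E_j$.

**Preservation of Stability.** The erasures introduce errors that are small compared with the shell radii.

*Lemma 4. For each $f\in\mathcal C$ and each $r$, the $(K_*,f)$-paths of level $r$ are uniformly bounded.*

*Proof.* Let $X$ be a finite path of level $r$, and put $Y=EX$. By (E2), the operation $E_j$ displaces an arrival by less than $j+1$, and only within shells of index at least $j$. Therefore $Y$ is an $(\bar h,f)$-path whose disturbance on arrival in shell $n$ is at most $r+(n+1)^2$. If $y_0$ lies in shell $n$, then $|y_0|$ obeys the same bound.

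Choose $i\ge1$ such that $r\le r_i/2$ and the hypothesis on $h$ holds for $f$ at all levels from $r_i$ on. For $n\ge i$ we have $r+(n+1)^2\le3r_n/4$. Hence $|y_0|<r_i$.

Suppose that $T$ is the first index with $|y_T|\ge r_{i+1}$, and let $y_T$ lie in shell $n$. All earlier disturbances are at most $r_i$. Within $y_0,\ldots,y_{T-1}$, a run below shell $i$, together with its successor if present, is an $(h,f)$-path of level $r_i$. So every run before $T$ starts at modulus at most $\beta(r_i)$.

Continue the last of these runs by one step without disturbance. The result has level $\beta(r_i)$, so it ends at modulus at most $r_{i+1}/4$. Thus
$$|y_T|\le r_{i+1}/4+r+(n+1)^2\le r_n/4+r_n/8+r_n/4<r_n,$$
a contradiction. The last state of $X$ therefore has modulus less than $r_{i+1}$. ∎

In particular, $\mathcal C\subset S_{\mathcal B}(K_*)$. Since $0\in\mathcal C$, Lemma 4 also bounds the states and inputs at each level for any bounded plant.

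Moreover, $K_*$ is bounded on $[-N,N]^t$ for all $N$ and $t$. Indeed, by induction on $t$, these histories are paths of the zero plant of one common level.

**Spread Escapes.** For an integer $J\ge1$, call a sequence *$J$-spread* if its entries have modulus at least $r_J$ and are pairwise more than $J$ apart.

*Lemma 5. If $g\in\mathcal B\setminus S(K_*)$, then a $J$-spread $(K_*,g)$-escape exists for every $J$.*

*Proof.* Start from any escape $X_{-1}$. For $j=0,\ldots,J$, we find an escape $X_j$ with no two $i$-close entries for any $i\le j$.

Let $X_{j-1}=(x_t)$ have bound $W$. Its prefixes are fixed by $E_0,\ldots,E_{j-1}$. By (E1) and (E2), each $E_j(x_0,\ldots,x_t)$ is a $(K_*,g)$-path with bound $W+j+1$, starting within $j+1$ of $x_0$. The maps $g$ and $K_*$ are locally bounded. So, for each $m$, the first $m$ entries of all these paths lie in one bounded set. Their last entries $x_t$ are unbounded, so their lengths are unbounded.

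Consider the tree of their proper prefixes. By (E2), a prefix of length $m$ equals $E_j(x_0,\ldots,x_{s-1})$, where $x_s$ lies in a bounded set depending on $m$. Also, $x_s$ is the first entry of $X_{j-1}$ with its integer part. For $j=0$ this follows from (5). For $j\ge1$ it holds because all integer parts are distinct. Hence there are finitely many prefixes of each length.

König's lemma gives an infinite branch $X_j$. Its entries have distinct integer parts, so they tend to infinity in modulus. It is the required escape.

Now delete from $X_J$ the finitely many entries of modulus less than $r_J$. The remaining sequence $Y$ is $J$-spread. On prefixes of $X_J$, this deletion commutes with $E$, by (E1) and (E4).

Eventually the current shell is higher than every shell visited up to the last deleted entry. From then on, the deletion does not change the last run of the erased history. So only finitely many inputs and successors change. Thus $Y$ is an escape, possibly with a larger bound. ∎

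**Maximal Classes Containing the Positive Regime.** We show that any controller as good as $K_*$ must imitate it on spread histories.

*Lemma 6. If $S_{\mathcal B}(K_*)\subset S(K)$, then there are a history $P$ and integers $k,J\geq1$ such that*
$$|K(PY)-K_*(Y)|\le k\quad\text{for every }J\text{-spread history }Y. \tag{7}$$

*Proof.* Suppose not. We construct a plant in $S_{\mathcal B}(K_*)\setminus S(K)$ in stages $k=1,2,\ldots$.

Before stage $k$, we have a bounded plant $f$ vanishing outside $[-N,N]$. We also have a $(K,f)$-path $P$ with bound $0$ and distinct entries in $[-N,N]$. Let $p$ be its last entry. Initially $f=0$, $N=0$ and $P=(0)$. The stage changes $f$ only at $p$ and outside $[-N,N]$.

Let $\mu\ge N$ bound the states and inputs of all $(K_*,f)$-paths of level $k$. Put $\rho=\mu+|K(P)|+2k$, and fix an integer $j\ge2\rho$. Then $r_j>\mu+j$. So a point of $[-\mu,\mu]$ and a point of modulus at least $r_j$ lie in different shells, and they are not $i$-close for any $i$.

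For a large $J$, take a shortest $J$-spread history $(y_0,\ldots,y_n)$ that violates (7). Write
$$u_l=K_*(y_0,\ldots,y_l),\qquad v_l=K(Py_0\cdots y_l).$$
Then $|u_l-v_l|\le k$ for $l<n$, and $|u_n-v_n|>k$. We take $J$ so large that the intervals $I_l=[y_l-\rho,y_l+\rho]$ lie in $\{|x|\ge r_j\}$ and are more than $j+1$ apart.

For a point $p^+$, put
$$y_{n+1}=p^++u_n-v_n,\qquad I_{n+1}=[y_{n+1}-k,\ y_{n+1}+k].$$
Then $p^+\notin I_{n+1}$. Choose $p^+$ so large that it and $I_{n+1}$ lie more than $j+1$ to the right of $r_j$ and of the other intervals. Set
$$f(p)=y_0-K(P),\qquad f(y_l)=y_{l+1}-v_l\quad(l<n),\qquad f(y_n)=p^+-v_n.$$
At every other point $x\in I_l$, for $0\le l\le n+1$, set
$$f(x)=y_l-K_*(y_0,\ldots,y_{l-1},x). \tag{8}$$
The new plant is bounded, and $Py_0\cdots y_np^+$ is a $(K,f)$-path with bound $0$.

Now follow a $(K_*,f)$-path of level $k$. It stays in $[-\mu,\mu]$ until it visits $p$, and from $p$ it enters $I_0$. Suppose inductively that its history has the form $QZ_0\cdots Z_l$, ending at $x$. Here $Q$ lies in $[-\mu,\mu]$, each $Z_i$ is nonempty and lies in $I_i$, and $Z_i$ ends at $y_i$ for $i<l$.

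By (E3), the operations $E_0,\ldots,E_j$ act separately on these pieces. Any two points of one interval are $j$-close, so each $Z_i$ is reduced to its last entry. The later operations act separately on what remains of $Q$ and on the rest. Therefore
$$E(QZ_0\cdots Z_l)=E(Q)\,E(y_0,\ldots,y_{l-1},x).$$
The last run lies in the second factor, so the input is $K_*(y_0,\ldots,y_{l-1},x)$.

If $x=y_l$ and $l\le n$, the next state lies in $I_{l+1}$. Otherwise (8) returns it to $I_l$. This completes the induction. The path stays in the bounded set $[-\mu,\mu]\cup I_0\cup\cdots\cup I_{n+1}$, which excludes $p^+$.

Enlarge $N$ to cover this set and $p^+$, and pass to the next stage. Later stages do not affect paths of level $k$. Since $N\to\infty$, the limiting plant is locally bounded and belongs to $S(K_*)$. The histories $P$ converge to an escape under $K$. This is a contradiction. ∎

We can now prove Theorem 2. Suppose that $K$ stabilizes $S_{\mathcal B}(K_*)$ and a further plant $g\in\mathcal B$. Take $P,k,J$ from Lemma 6 and a $J$-spread $(K_*,g)$-escape $Y$ from Lemma 5. By (7), $PY$ is a $(K,g)$-escape, a contradiction. So $S_{\mathcal B}(K_*)$ is maximal in $\mathcal B$. It contains $\mathcal C$ by Lemma 4.

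For $\mathcal C=\mathcal X$ and $\lambda\in[0,1]$, take
$$h_\lambda(x_0,\ldots,x_t)=K_6(x_0,\ldots,x_t)+\lambda x_0.$$
A path of level $r$ for $h_\lambda$ has level $2r$ for $K_6$. By Lemma 1, the hypothesis holds with $\beta(r)=r^2$. Let $K_{*,\lambda}$ be the resulting controller (6).

For every history $P$ and all large $y$, we have $K_{*,\lambda}(Py)=K_{*,\lambda}(y)=\lambda y$. If two values $\lambda,\lambda'$ gave the same class, then (7) would bound $|\lambda-\lambda'|y$ for all large $y$. So these maximal classes are pairwise distinct. ∎

**Open-Loop Stable Plants.** Take $\mathcal C=\{0\}$ and $h=0$. Then $K_*=0$, so the open-loop stable class $S_{\mathcal B}(0)$ is maximal in $\mathcal B$. In this case the counterexamples can be made smooth.

*Corollary. A controller that stabilizes a locally bounded plant outside $S(0)$ fails to stabilize some smooth plant in $S(0)$.*

*Proof.* Let $K$ be such a controller. By Lemma 5, (7) fails for every $P,k,J$. Repeat the stages of Lemma 6, now keeping $p$ outside $[-N,N]$ and starting from $P=(1)$. Take $r_J>|p|$. Realize the values at $p,y_0,\ldots,y_{n-1}$ by smooth bumps with disjoint supports outside $[-N,N]$, and omit (8).

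At $y_n$, place one more disjoint bump, whose peak $F$ has the sign of $v_n$. Choose $|F|$ larger than the heights of all other bumps and the moduli of all points in the supports. Open-loop paths of level $k$ then stay within $|F|+k$ of the origin. Take this number as the new $N$. Since $|v_n|>k$, the state $p^+=F+v_n$ lies outside $[-N,N]$.

The limiting plant is smooth and open-loop stable, and it has an escape under $K$. ∎

**Plants without Local Bounds.** We finally prove Theorem 3. Put $I=[0,1]$.

*Lemma 7. If $f\in S_{\mathcal B}(K)$ and $g=f$ outside $I$, then $S(K)\cup\{g\}$ is stabilizable.*

*Proof.* The new controller keeps a list $V$, initially empty, and starts in normal mode. Its tests are numbered $1,2,\ldots$.

- *Normal mode.* Let $n$ be the number of the next test. If the state $x$ lies in $I$ and $|x_s|+|u_s|>n$ for some entry of $V$, begin test $n$. Otherwise append $x$ to $V$ and apply $K(V)$.
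- *Test $n$.* Apply $3n-g(x)$. Keep using this law while the subsequent states lie in $[2n,4n]$. At the first state outside, enter recovery mode.
- *Recovery mode.* Run a fresh copy of $K$ until the state lies in $I$, possibly at once. Process that state in normal mode.

An interruption only replaces one arrival in $I$ by another. So $V$ is a path of $K$ for the true plant, with the disturbance bound increased by at most $1$.

If the true plant lies in $S(K)$, then states and inputs along $V$ are bounded, so finitely many tests occur. If the true plant is $g$, then a test whose number exceeds the disturbance bound never ends. In both cases the controller eventually stays in one mode.

An endless test is bounded, since $g=f$ is bounded on $[2n,4n]$. For a plant in $S(K)$, the other two modes follow paths of $K$ and are bounded as well.

Let the plant be $g$. An endless recovery avoids $I$, so it is a $(K,f)$-path and is bounded. In an endless normal mode, suppose first that $V$ visits $I$ finitely often. Then $V$ is a $(K,f)$-path with some finite bound, so it is bounded. If $V$ visits $I$ infinitely often, it is bounded because no further test begins. ∎

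Suppose that a class is maximal among all functions and contains every $2$-Lipschitz plant. It equals $S(K)$ for some $K$. By Lemma 7, it contains every $g$ that agrees outside $I$ with a $2$-Lipschitz plant. We construct such a $g$ with an escape under $K$.

Outside $I$, put $g(x)=\varphi(|x|)$, where $\varphi$ is continuous, piecewise linear and zero on $[0,1]$. Start with $r=1$ and $x_0=2$.

Suppose that $\varphi$ is defined on $[0,r]$ and $|x_t|\ge2r$. Extend it to $[r,|x_t|]$ with a slope in $[-2,2]$. As this slope varies, $g(x_t)+u_t$ fills an interval of length
$$4(|x_t|-r)\ge2|x_t|.$$
Replace $r$ by $|x_t|$. If the interval excludes $0$, choose its farther endpoint and zero disturbance. Then $|x_{t+1}|\ge2r$.

Otherwise choose the value $0$. Use a disturbance in $[0,1]$ to place $x_{t+1}$ at an unvisited point of $I$. Define $g$ there so that $x_{t+2}=2r$ with zero disturbance.

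In either case the construction repeats, and $r$ at least doubles. Set $g=0$ on the rest of $I$. We obtain a $(K,g)$-escape with bound $1$. This contradiction proves Theorem 3. ∎

**Conclusion.** Among locally bounded plants, the Xie–Guo positive regime extends to many maximal classes. Each of them omits a plant that the six-record controller stabilizes. A designer who keeps all such plants can always improve further.

Two questions remain. The counterexamples behind Theorems 1 and 2 are discontinuous. Our corollary gives a maximal class among continuous plants, but it does not contain the continuous part of $\mathcal X$. Does some maximal class of continuous plants contain it? Also, the storage used by (6) depends on the trajectory. Can a maximal class containing $\mathcal X$ be stabilized with a fixed number of records and a bounded number of elementary operations per step?

## References

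[1] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, no. 12, pp. 2203–2217, 2000.

[2] S. Yao, "Universal stabilization with six records," arXiv:2611.33762, 2026.

[3] V. F. Sokolov, "Adaptive suboptimal tracking for the first-order plant with Lipschitz uncertainty," *IEEE Trans. Autom. Control*, vol. 48, no. 4, pp. 607–612, 2003.

[4] C. Huang and L. Guo, "On feedback capability for a class of semiparametric uncertain systems," *Automatica*, vol. 48, no. 5, pp. 873–878, 2012.

[5] V. F. Sokolov, "Adaptive stabilization of parameter-affine minimum-phase plants under Lipschitz uncertainty," *Automatica*, vol. 73, pp. 64–70, 2016.

[6] Z. Liu, "A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems," arXiv:2608.08028, 2026.

[7] A. Ehrenfeucht and J. Mycielski, "Positional strategies for mean payoff games," *Int. J. Game Theory*, vol. 8, pp. 109–113, 1979.

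[8] H. Gimbert and W. Zielonka, "Games where you can play optimally without any memory," in *Proc. CONCUR*, pp. 428–442, 2005.

[9] D. J. Aldous, "The random walk construction of uniform spanning trees and uniform labelled trees," *SIAM J. Discrete Math.*, vol. 3, pp. 450–465, 1990.

[10] A. Broder, "Generating random spanning trees," in *Proc. 30th IEEE Symp. Foundations of Computer Science*, pp. 442–447, 1989.

[11] L. Blum and M. Blum, "Toward a mathematical theory of inductive inference," *Inform. Control*, vol. 28, pp. 125–155, 1975.

[12] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, pp. 87–91, 1985.
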